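# Order recovery threshold of hidden nearest neighbor graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In genome scaffolding and in the embedding of small-world networks, one wants the arrangement of the vertices along a latent ring. The known thresholds for the hidden $2k$-nearest neighbor (NN) graph model concern its edges. We ask instead when almost every vertex can be placed within $o(n)$ of its true position. For $k\le3$ and general weight distributions, the sharp threshold is
$$\inf_{s\in\{1,2,\dots\}}\Big(k+\frac1s\binom k2\Big)\alpha_s=\log n,$$
where $\alpha_s$ is the Rényi divergence of order $s/(s+1)$. Every $s$ can be the minimizer. We also find the threshold for Gaussian weights when $k=o(\log n/\log\log n)$, and for unweighted graphs for every fixed $k$. Below these thresholds, every estimator has vanishing overlap with the true positions. For Gaussian weights, the order needs more signal than almost exact recovery of the edges precisely when $k\le2$. The main step cuts two rings into blocks and applies a different exponential tilt to each block.

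## 1 Introduction

Genome scaffolding uses noisy contact counts to arrange subsequences along a chromosome. A single wrong join can reverse half of the assembly while changing only a few neighbor relations. The same difficulty arises in placing the members of a small-world network [WS98] on its underlying ring. We study it in the following model of Ding, Wu, Xu and Yang [DWXY20].

A permutation $\sigma$ of $[n]$ defines the *ring* $(\sigma(1),\dots,\sigma(n),\sigma(1))$. Its $2k$-NN graph $x(\sigma)$ joins the vertices at ring distance at most $k$.

**Definition 1 (Hidden ring recovery).**

**Given:** $n$, $k$, and distributions $P=P_n$ and $Q=Q_n$ with $P\ll Q$.

**Observation:** A uniformly random permutation $\sigma^*$ is hidden. The pairs $e$ receive independent weights $w_e$, with law $P$ if $e\in x^*=x(\sigma^*)$ and law $Q$ otherwise.

**Inference problem:** Estimate the positions of the vertices, up to rotation and reflection.

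For integers $s\ge1$, the Rényi divergence of order $s/(s+1)$ is
$$\alpha_s=-(s+1)\log\int (dP)^{\frac s{s+1}}(dQ)^{\frac1{s+1}}.$$
It increases with $s$ to the Kullback–Leibler divergence $D=D(P\|Q)$. Under regularity assumptions, exact recovery of $x^*$ has threshold $\alpha_1=\log n$ for $k=1$ [BDT+20] and $2\alpha_1=\log n$ for $2\le k\le n^{o(1)}$ [DWXY20]. Almost exact recovery, which allows $o(kn)$ wrong edges, has threshold $kD=\log n$ for $k=o(\log n/\log\log n)$ [DWXY20].

Neither criterion captures the large-scale order. Exact recovery fails when two adjacent vertices are swapped. Almost exact recovery tolerates cutting the ring into many arcs and shuffling them. We therefore put $z_v(\sigma)=\exp(2\pi\mathrm i\,\sigma^{-1}(v)/n)$ and define the overlap
$$\rho(\sigma,\sigma')=\frac1n\max\Big\{\Big|\sum_vz_v(\sigma)\overline{z_v(\sigma')}\Big|,\ \Big|\sum_vz_v(\sigma)z_v(\sigma')\Big|\Big\}.$$
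It tends to one exactly when, after a rotation and possibly a reflection, all but $o(n)$ vertices are displaced by $o(n)$.

**Definition 2 (Order recovery).** An estimator $\hat\sigma$ achieves *order recovery* if $\mathbb E\rho(\hat\sigma,\sigma^*)\to1$. The *order is lost* if $\mathbb E\rho(\hat\sigma,\sigma^*)\to0$ for every estimator.

Our question is: *how much signal does order recovery require?* We call $X_n=\log n$ the sharp threshold if order recovery is possible when $\liminf X_n/\log n>1$ and the order is lost when $\limsup X_n/\log n<1$. Let $K=\binom{k+1}2$, the number of edges that span the gap between two consecutive vertices. We obtain these sharp thresholds:

- General weights ($k\le3$):
$$\inf_{s\ge1}\Big(k+\frac1s\binom k2\Big)\alpha_s=\log n.\tag{1}$$
- Gaussian weights $P=\mathcal N(\mu,1)$, $Q=\mathcal N(0,1)$ ($k=o(\log n/\log\log n)$):
$$\min\{K,2k\}\,\mu^2/4=\log n.\tag{2}$$
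- Unweighted graphs $P=\mathrm{Bern}(p)$, $Q=\mathrm{Bern}(q)$ with $p>q$ (any fixed $k$):
$$\min\Big\{K\log\frac1{1-p},\ k\log\frac1q\Big\}=\log n.\tag{3}$$

In the Gaussian case, the critical values of $\mu^2/\log n$ compare as follows.

| | almost exact recovery | order recovery | exact recovery |
|---|---|---|---|
| $k=1$ | $2$ | $4$ | $4$ |
| $k=2$ | $1$ | $4/3$ | $2$ |
| $k\ge3$ | $2/k$ | $2/k$ | $2$ |

For a Hamiltonian cycle, the order is thus lost as soon as exact recovery fails. For $k=2$ there are three distinct thresholds. From $k=3$ on, the order needs no more signal than the edges.

The small-world model with rewiring probability $\epsilon$ has $q=2\epsilon k/(n-1)$ and $p=1-\epsilon+q$. Here (3) becomes $\epsilon=n^{-2/(k(k+1))+o(1)}$. This improves with every increase of $k$, whereas the exact recovery threshold stays at $n^{-1/2+o(1)}$ for $k\ge2$.

The closest earlier work is [DWXY20]. From it we take the red and blue coloring of edges, the use of common neighborhoods to read off ring distances, and the idea of bounding the two colors separately. Hou and Liu [HL26] extend its almost exact recovery threshold to many sparse graphs and prove an all-or-nothing transition for Gaussian weights. Their results concern edges, as do the recovery results for planted dense cycles in [MWZ24]. Positions are estimated in [CLR17] when $k$ is a large power of $n$, and in the seriation literature [JS22, GIV23] when affinities vary on a macroscopic scale. We know of no earlier threshold for order recovery in the present regime.

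For $k\ge4$ and general weights, our necessary and sufficient conditions do not always match; see Section 4. We make no claims about running time.

## 2 Order recovery

Let $L_e=\log\frac{dP}{dQ}(w_e)$. The maximum likelihood estimator (MLE) is any $\hat\sigma$ that maximizes $\sum_{e\in x(\sigma)}L_e$. Put $c=\min\{k,\binom k2\}$ and
$$\Lambda_n=\inf_{s\ge1}\Big(k+\frac cs\Big)\alpha_s,\qquad \Lambda_n'=\inf_{s=1\text{ or }s\ge k-1}\Big(k+\frac1s\binom k2\Big)\alpha_s,$$
with both infima over positive integers. For $k\le3$, both equal the left side of (1).

**Theorem 1 (Order recovery).** *Let $1\le k=o(\log n/\log\log n)$.*

- *If $\liminf\Lambda_n/\log n>1$, the MLE achieves order recovery. More precisely, with probability $1-o(1)$, after a rotation and possibly a reflection, it places all but $16k\sqrt n$ vertices within $17k\sqrt n$ of their true positions.*
- *Conversely, the order is lost if $k$ is fixed and $\limsup\Lambda'_n/\log n<1$. It is also lost if $P=\mathcal N(\mu,1)$, $Q=\mathcal N(0,1)$ and $\limsup kD/\log n<1$.*

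Informally, the $s$th term of (1) describes a place where the ring breaks and releases $s-1$ loose vertices. Such a break involves $N=ks+\binom k2$ edges. Suppose a weight is ambiguous with probability $p$ under $P$ and $q$ under $Q$. Then about $m=np^N$ places have $N$ ambiguous edges. Their parts can be reassembled in about $(m!)^s$ ways, each using only ambiguous edges with probability $q^{Nm}$. Alternatives should therefore appear when $n^s(p^sq)^N>1$, and the largest attainable $p^sq$ is about $e^{-\alpha_s}$.

We give three examples.

- **Gaussian weights.** Here $\alpha_s=\frac s{s+1}\cdot\frac{\mu^2}2$, so $\Lambda_n=(k+c)\mu^2/4$. This equals $\Lambda_n'$ for $k\le3$ and $kD$ for $k\ge3$, which gives (2).
- **Poisson weights** with means $\mu>\nu$, and $k\le3$. The threshold is $K(\sqrt\mu-\sqrt\nu)^2=\log n$. Indeed, $\frac{s+1}s\alpha_s$ is the second divided difference of $\lambda\mapsto\nu(\mu/\nu)^\lambda$ at $0,\frac s{s+1},1$, so it is nondecreasing in $s$. The same holds for $\frac{ks+c}{s+1}$, so $s=1$ is optimal.
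- **Every order occurs.** Take $P=(1-n^{-a})\delta_1+n^{-a}\delta_*$ and $Q=(1-n^{-b}-e^{-n})\delta_0+n^{-b}\delta_*+e^{-n}\delta_1$, where $*$ denotes a missing weight. For fixed $s$, $\alpha_s=(as+b+o(1))\log n$. If $k\in\{2,3\}$ and $b/a=ks_*^2/c$, the unique minimizer in (1) is $s_*$ for large $n$.

Throughout the proofs, $n$ is sufficiently large.

### 2.1 Proof of correctness of MLE for order recovery

Fix two rings $\sigma^*,\sigma$ with graphs $x^*,x$. Color the edges of $x^*\setminus x$ red and those of $x\setminus x^*$ blue. Every vertex has equal red and blue degrees. For a sequence $A$ of distinct vertices, let $E(A)$ be the set of pairs at most $k$ apart in $A$.

An *anchor* is a sequence of $2k$ vertices that is an arc of both rings, read in either direction. Choose a maximal family of disjoint anchors, and cut both rings in the middle of each. The resulting arcs of $\sigma^*$ are the *red blocks*, and those of $\sigma$ are the *blue blocks*. If there is no anchor, we regard each ring as one block $A$, with $E(A)$ its whole graph.

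When anchors exist, each block begins and ends with half an anchor. We call these halves its *caps*. Every cap belongs to one block of each color. A block is *paired* if both its caps belong to the same block of the other color, its *partner*.

An edge that spans a cut lies within an anchor, so it is uncolored and spans that cut in both rings. Hence the uncolored edges inside red blocks are the same as those inside blue blocks. They form a graph on $[n]$, whose connected components we call *pieces*. Each cap lies in one piece, and each piece lies in one block of each color.

For a block $A$, let $\Delta=\Delta(A)$ be the number of colored edges in $E(A)$, and let $s+1=s(A)+1$ be its number of pieces. Call $A$ *light* if $\Delta<k$ and *heavy* otherwise. The next two lemmas are proved in Section 2.3.

**Lemma 1.** *Let $A$ be a block.*

*(a) Any $2k$ consecutive vertices of $A$ outside its caps include an endpoint of a colored edge of $E(A)$. Hence $|A|\le4k(\Delta+1)$.*

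*(b) If $A$ has caps in different pieces, then $\Delta\ge ks+\binom k2$. In every other case with $s\ge1$, $\Delta\ge ks+k$.*

*(c) A light block is a single piece and has a light partner with the same vertices.*

In particular, every heavy block satisfies
$$\Delta\ge ks+c,\qquad |A|\le8k\Delta.\tag{4}$$

For fixed $\sigma^*$, a *possible block* is a block, together with its set of colored edges, that arises for some $\sigma$ and some choice of anchors.

**Lemma 2.** *There is $\kappa=(2k)^{O(1)}$ such that for all $\Delta,m\ge1$:*

- *at most $n\kappa^\Delta$ possible red blocks have $\Delta$ red edges;*
- *any set of at most $16km$ vertices contains at most $m^{s+1}\kappa^\Delta$ possible blue blocks with $\Delta$ blue edges and $s+1$ pieces.*

Our aim is to verify the hypothesis of the following lemma for the MLE.

**Lemma 3.** *Suppose every block is paired and the heavy blue blocks contain $h$ vertices. After a rotation and possibly a reflection, every other vertex is displaced by at most $h+4k^2$.*

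*Proof.* The two rings visit the caps in the same cyclic order. Align them at one cut. By Lemma 1(c), light partners have equal lengths, and the heavy red blocks also contain $h$ vertices. So the starting positions of any two partners differ by at most $h$. Light partners share their vertices and have length at most $4k^2$. ∎

Form the bipartite multigraph whose nodes are the blocks and whose edges are the pieces. We call its components *clusters*. The red and blue blocks of a cluster have the same caps and cover the same vertices. A cluster therefore has equally many blocks of each color, and equally many edges of each color.

When anchors exist, all blocks in a cluster that is a tree are paired. Otherwise, moving from block to block through the caps would trace a cycle of length at least four. A cluster with $M$ red blocks that is not a tree has at least $2M$ pieces.

A *system* is a nonempty union of clusters, for some $\sigma$, in which all blocks are heavy. Its *size* is its number of red edges. Let $W(A)$ be the sum of $L_e$ over the colored edges of $E(A)$. A system is *profitable* if the sum of $W$ over its blue blocks is at least the sum over its red blocks.

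**Lemma 4.** *If $\liminf\Lambda_n/\log n>1$, then with probability $1-o(1)$:*

*(a) no system of size at least $2\sqrt n$ is profitable;*

*(b) no smaller system with $M$ red blocks and at least $2M$ pieces is profitable, for any $M$.*

*Proof of the sufficiency part of Theorem 1.* Take $\sigma=\hat\sigma$ and work on the event of Lemma 4. If there were no anchor, the two rings would form a profitable system of size at least $n/(4k)-1$, contrary to (a). So anchors exist.

Choose any collection of tree clusters, and in $\sigma^*$ replace each of their red blocks by its partner. This gives a ring, whose likelihood is at most that of $\hat\sigma$. Hence the remaining clusters have blue weight at least their red weight.

Apply this first to the clusters of light blocks, which are trees by Lemma 1(c). By (a), the heavy blocks have fewer than $2\sqrt n$ red edges. By (4), they cover at most $16k\sqrt n$ vertices.

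Now apply it to all tree clusters. By (b), no other cluster remains. Thus every block is paired, and Lemma 3 applies. ∎

*Proof of Lemma 4.* Fix $\delta>0$ with $\Lambda_n\ge(1+\delta)^2\log n$. Then
$$\alpha_1\ge\frac{\log n}{2k}=\omega(\log\log n),\qquad\kappa=(\log n)^{O(1)}.\tag{5}$$

**Part (b).** Consider systems of size $m<2\sqrt n$ with $M$ red blocks and $T\ge2M$ pieces. By (4) and $c\le k$,
$$m\ge k(T-M)+cM\ge(k+c)T/2.$$
In particular $T\le2m$, so there are $2^{O(m)}$ ways to distribute the edge and piece counts among the blocks. Choose the red blocks first, and then the blue blocks on their vertex set. The blocks are unordered and $m^M/M!\le e^m$. By Lemma 2, the number of systems is at most
$$2^{O(m)}\kappa^{2m}\frac{n^Mm^T}{(M!)^2}\le(2k)^{O(m)}n^Mm^{T-2M}\le(2k)^{O(m)}n^{T/2}\le(2k)^{O(m)}e^{m\alpha_1/(1+\delta)}.$$
By the Chernoff bound with parameter $1/2$, each is profitable with probability at most $e^{-m\alpha_1}$. By (5), the sum over $m,M,T$ is $o(1)$.

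**Part (a).** Fix a power of two $m\in[\sqrt n,kn]$. It suffices to show that a profitable system of size in $[m,2m)$ exists with probability $o(1/\log n)$. All blocks below are heavy. Define
$$Z(A)=W(A)-\log\frac{m^{s(A)+1}}n.$$
The two colors of a system have equally many blocks and the same pieces. So a profitable system satisfies
$$\sum_{B\text{ blue}}Z(B)\ge\sum_{R\text{ red}}Z(R).\tag{6}$$

*Step 1: a tilt for each block.* Let $s_0=\lceil1/\delta\rceil$. Assign to a block the numbers $r=\min\{\max\{s,1\},s_0\}$ and $\lambda=r/(r+1)\ge1/2$. Then
$$\Delta\alpha_r\ge(1+\delta)\max\{s,\tfrac12\}\log n.\tag{7}$$
For $1\le s\le s_0$, this follows from (4). For $s>s_0$, use $\Delta\ge ks$ and $(1+\delta)k\alpha_{s_0}\ge\Lambda_n$. For $s=0$, use $\Delta\ge k\ge(k+c)/2$.

Put $u(R)=e^{-(1-\lambda)Z(R)}$ for red blocks and $u(B)=e^{\lambda Z(B)}$ for blue blocks. Since $\mathbb E_Pe^{-(1-\lambda)L}=\mathbb E_Qe^{\lambda L}=e^{-\alpha_r/(r+1)}$, we have
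$$\frac nm\,\mathbb Eu(R)=\theta(R),\qquad m^s\,\mathbb Eu(B)=\theta(B),\qquad\text{where }\theta=\big(n^rm^{s-r}e^{-\Delta\alpha_r}\big)^{1/(r+1)}.$$
The range of $m$ gives $n^rm^{s-r}\le k^sn^{\max\{s,1/2\}}$. By (7) and $s\le\Delta$, it follows that $\theta\le\beta^\Delta$, where
$$\beta=k\exp\Big(-\frac{\delta\alpha_1}{(1+\delta)(s_0+1)}\Big)=(\log n)^{-\omega(1)}.$$
Now sum over possible blocks using Lemma 2. For every vertex set $V$ with $|V|\le16km$,
$$\sum_Re^{3\Delta(R)}\,\mathbb Eu(R)=o\Big(\frac m{\log n}\Big),\qquad\sum_{B\subset V}\mathbb Eu(B)\le m.\tag{8}$$

*Step 2: red blocks of low weight.* The negative part of $Z(R)$ satisfies $Z(R)^-\le(s_0+1)u(R)$. By (8) and Markov's inequality, with probability $1-o(1/\log n)$,
$$\sum_{\text{all possible }R}Z(R)^-\le m.\tag{9}$$

*Step 3: the union bound.* Assume (9) and consider a profitable system of size in $[m,2m)$. Let $\mathcal R$ be its red blocks, and let $\mathcal B$ be those of its blue blocks with $Z(B)>0$. Since every $\lambda$ is at least $1/2$, (6) gives
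$$\log\Big(\prod_{\mathcal R}u(R)\prod_{\mathcal B}u(B)\Big)\ge\frac12\sum_{\mathcal B}Z(B)-\frac12\sum_{\mathcal R}Z(R)^+\ge-\frac12\sum_{\mathcal R}Z(R)^-\ge-\frac m2.\tag{10}$$

Sum this product over all families $\mathcal R$ of disjoint possible red blocks with a total of between $m$ and $2m$ red edges, and all families $\mathcal B$ of disjoint possible blue blocks within their vertex set. That set has at most $16km$ vertices. The factors of each product involve disjoint edges, so they are independent. By (8), the expected sum is at most
$$e^m\cdot e^{-3m}\prod_R\big(1+e^{3\Delta(R)}\mathbb Eu(R)\big)\le e^{-m}.$$
So (10) holds for some pair of families with probability at most $e^{-m/2}$. ∎

### 2.2 Information-theoretic lower bound for order recovery

Write $F(\sigma,\sigma')=\sum_vz_v(\sigma)\overline{z_v(\sigma')}$. For fixed $\eta>0$, let $\mathcal C$ be the set of pairs with $|F|\ge\eta n$.

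**Lemma 5.** *Let $\sigma'$ be drawn from the posterior of $\sigma^*$ given $w$ and any side information. If $\mathbb P\{(\sigma^*,\sigma')\in\mathcal C\}\to0$ for every $\eta>0$, the order is lost.*

*Proof.* Let $H$ be the posterior mean of the matrix $\big(z_u(\sigma^*)\overline{z_v(\sigma^*)}\big)_{u,v}$. Then $\mathbb E\|H\|_{\rm F}^2=\mathbb E|F(\sigma^*,\sigma')|^2=o(n^2)$. For any vector $y=y(w)$ with entries of modulus one,
$$\mathbb E\Big|\sum_v\overline{y_v}z_v(\sigma^*)\Big|^2\le n\,\mathbb E\|H\|_{\rm F}=o(n^2).$$
Apply this to $z(\hat\sigma)$ and to its conjugate. ∎

We control the posterior by the planting trick [ACO08], in the form used in [MNSZ22]. Suppose that given $\sigma^*=\sigma$, the data $U$ have density $f_\sigma$ with respect to a fixed probability measure. The denominator in Bayes' formula is the marginal density of $U$, which is below $1/n$ with probability at most $1/n$. Hence, for any event $\mathcal G$ determined by $(\sigma^*,U)$,
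$$\mathbb P\{(\sigma^*,\sigma')\in\mathcal C\}\le\mathbb P(\mathcal G^c)+\frac1n+n\,\mathbb E\big[f_\tau(U)\,\mathbf 1_{\mathcal G}\,\mathbf 1\{(\sigma^*,\tau)\in\mathcal C\}\big],\tag{11}$$
where $\tau$ is an independent draw from the prior.

*Proof of the converse for fixed $k$.* Suppose $\Lambda'_n<(1-2\delta)\log n$. Since $\alpha_s$ is nondecreasing, replacing any $s>\lceil k/\delta\rceil$ by $\lceil k/\delta\rceil$ increases its term in $\Lambda_n'$ by a factor of at most $1+\delta$. Passing to subsequences, we may therefore fix $s$, with $s=1$ or $s\ge k-1$, such that
$$\frac Ns\alpha_s\le(1-\delta)\log n,\qquad N=ks+\binom k2.$$

**Step 1: ambiguous weights.** Let $\lambda=s/(s+1)$. We have $\int e^{\lambda L}dQ=e^{-\alpha_s/(s+1)}\ge1/n$. The region $|L|>2(s+1)\log n$ contributes at most $2/n^2$, because $e^{\lambda L}dQ=e^{-(1-\lambda)L}dP$ where $L$ is finite. So some set $I=\{t\le L<t+1\}$ contributes a fraction $\Omega(1/\log n)$ of the integral.

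Put $\Gamma=Q(\cdot\mid I)$, $q=Q(I)$ and $p=e^tq$. Then $P\ge p\Gamma$, $Q\ge q\Gamma$ and $p^sq\ge n^{-o(1)}e^{-\alpha_s}$. Consequently,
$$np^Nq^{N/s}\ge n^{\delta-o(1)}.\tag{12}$$
Generate the weights by first *marking* each pair independently, with probability $p$ in $x^*$ and $q$ outside it. Marked pairs draw their weights from $\Gamma$. Unmarked pairs draw from the normalized remainder of $P$ or $Q$.

**Step 2: side information.** Divide the positions into consecutive cells of length $g=2k+s-1$, leaving fewer than $g$ over at the end. A cell consists of $s+1$ *units*, of types $0,\dots,s$: its first $k$ vertices, then $s-1$ single *middle* vertices, then its last $k$ vertices. Exactly $N$ edges of $x^*$ join different units of a cell. Call the cell a *junction* if all $N$ are marked.

Let $m$ be the number of junctions. Cutting at each junction and removing its middle vertices splits $(\sigma^*(1),\dots,\sigma^*(n))$ into $m+1$ segments. We reveal:

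- the first and last segments;
- the unordered collection of the other segments, each as an ordered sequence;
- for each $1\le i<s$, the set of junction vertices of type $i$.

The count $m$ is binomial with mean $\lfloor n/g\rfloor p^N$. By (12), with probability $1-o(1)$,
$$1\le\zeta:=q^{-N/s}\le mn^{-\delta/2},\qquad\text{every segment has length at most }\ell=O(n\log n/m).\tag{13}$$
Condition on side information satisfying (13).

A *candidate* is obtained by ordering the $m-1$ inner segments and assigning the vertices of each middle type bijectively to the $m$ gaps. Inner segments have length congruent to $2k$ modulo $g$, so every candidate respects the division into cells. All candidates produce the side information with the same probability. Thus $\sigma^*$ is now uniform on the candidates.

Let $J(\sigma)$ be the set of $Nm$ edges between units in the junctions of a candidate $\sigma$. Let $U$ record the marks of all pairs not contained in a segment. With respect to independent $\mathrm{Bern}(q)$ marks, $U$ has density
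$$f_\sigma=q^{-Nm}\mathbf 1\{\text{all of }J(\sigma)\text{ is marked}\}.$$
Given $U$, the law of $w$ is the same for all candidates with $f_\sigma>0$, so $w$ adds no information. By Lemma 5 and (11), it suffices to show that for each candidate $\sigma$ and a uniform candidate $\tau$,
$$\mathbb E\big[q^{-|J(\sigma)\cap J(\tau)|}\mathbf 1\{(\sigma,\tau)\in\mathcal C\}\big]=o(1/n).\tag{14}$$

**Step 3: shared edges.** We claim that any $t\ge1$ units of a junction span at most $(t-1)N/s$ of its $N$ edges.

If an end unit is omitted, list the units starting from the opposite end. Each unit after the first is a single vertex with at most $k$ edges to earlier ones, and $k\le N/s$.

Otherwise, $j=s+1-t$ middle vertices are omitted. We may assume $j\ge1$, so $s\ge2$ and hence $s\ge k-1$. These vertices have degree $2k$ and span at most $\sum_{i=0}^{j-1}\min\{i,k\}$ edges among themselves. The number of edges lost is therefore at least
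$$kj+\sum_{i=0}^{j-1}(k-i)^+\ge kj+\frac js\sum_{i=0}^{s-1}(k-i)^+\ge\frac{jN}s.$$
This proves the claim.

Put two units in the same class if they share a junction in both $\sigma$ and $\tau$. Let $Y$ be the number of units minus the number of classes. By the claim, $q^{-|J(\sigma)\cap J(\tau)|}\le\zeta^Y$.

In each class, link every unit to the unit of next lower type in that class. This gives $Y$ links with distinct upper units, chosen from at most $s^2m$ pairs determined by $\sigma$.

Name each junction of $\tau$ by its unit of type $0$. The assignments of types $1,\dots,s$ to junctions are independent. They are uniform bijections, except that the last is uniform on a set of $(m-1)!$ bijections. Reveal them in order of type. Each specified link prescribes one value of the assignment for the type of its upper unit. A uniform bijection takes $j$ prescribed values with probability at most $(m-j)!/m!\le(e/m)^j$. Hence
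$$\mathbb P\{Y\ge y\}\le m\binom{s^2m}y\Big(\frac em\Big)^y\le m\Big(\frac{e^2s^2}y\Big)^y.\tag{15}$$

**Step 4: a random candidate is uncorrelated with $\sigma$.** Take a vertex $v$ outside the first and last segments. The number $j$ of inner segments that precede it in $\tau$ is uniform on its range. Given $j$, these segments form a uniform sample without replacement. So the position of $v$ has conditional mean $jn/m+O(\ell)$ and variance $O(m\ell^2)=o(n^2)$. It follows that $\mathbb Ez_v(\tau)=o(1)$ uniformly in such $v$, and $\mathbb EF(\sigma,\tau)=o(n)$.

Generate $\tau$ by sorting independent uniform keys, one for each inner segment and each middle vertex. There are at most $sm$ keys. Changing one key moves at most $\ell$ vertices arbitrarily and all others by $O(\ell)$ positions, so it changes $F$ by $O(\ell)$. The bounded differences inequality gives
$$\mathbb P\{(\sigma,\tau)\in\mathcal C\}\le4e^{-\Omega(n^2/(m\ell^2))}=e^{-\Omega(m/\log^2n)}.$$

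Split (14) according to whether $Y\le y_0=m/\log^4n$. By (13) and (15), its left side is at most
$$n^{y_0}e^{-\Omega(m/\log^2n)}+m\sum_{y>y_0}\Big(\frac{e^2s^2\zeta}y\Big)^y=n^{-\omega(1)}.$$
This proves (14). ∎

*Proof of the converse for Gaussian weights.* Suppose $kD\le(1-\delta)\log n$. We use (11) without side information, with $U=w$ and $f_\sigma=\exp\sum_{e\in x(\sigma)}L_e$.

Put $\zeta=n^{1-\delta/2}$ and $t=(\log\zeta)/k$. Since $L\sim\mathcal N(D,2D)$ under $P$,
$$\mathbb E_P(L-t)^+\le\sqrt{2\log n}\,\exp\Big(-\frac{\delta^2\log n}{16k}\Big)=o(1/k).$$
So there is an event $\mathcal G$ of probability $1-o(1)$, determined by the weights on $x^*$, on which $\sum_{e\in x^*}(L_e-t)^+=o(n)$.

Let $Y$ be the number of edges in a spanning forest of $x^*\cap x(\tau)$. A $2k$-NN graph is $2k$-edge-connected [Har62], so a nonempty proper subset of $v$ vertices spans at most $k(v-1)$ edges. Hence $|x^*\cap x(\tau)|\le k(Y+1)$. Integrating out the weights outside $x^*$ bounds the expectation in (11) by
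$$e^{o(n)}\,\mathbb E\big[\zeta^Y\mathbf 1\{(\sigma^*,\tau)\in\mathcal C\}\big].\tag{16}$$

A given forest with $y$ edges and $v\le2y$ vertices lies in $x(\tau)$ with probability at most $n^{v-y}(2k)^y(e/n)^v$. There are at most $\binom{kn}y$ such forests in $x^*$, so $\mathbb P\{Y\ge y\}\le(2e^3k^2/y)^y$.

The argument of Step 4, with one key per vertex, gives $\mathbb P\{(\sigma^*,\tau)\in\mathcal C\}\le e^{-2\gamma n}$ for some $\gamma=\gamma(\eta)>0$. Splitting at $y_0=\gamma n/\log n$ bounds (16) by
$$e^{o(n)}\Big(e^{-\gamma n}+\sum_{y>y_0}n^{-\delta y/3}\Big)=e^{-\Omega(n)}.$$
Lemma 5 completes the proof. ∎

### 2.3 Counting blocks

Call a vertex *clean* if it meets no colored edge, so that it has the same neighbors in $x$ and $x^*$. Two distinct vertices are consecutive on a ring if and only if their closed neighborhoods share exactly $2k$ vertices. Hence a run of consecutive clean vertices on one ring is also an arc of the other.

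*Proof of Lemma 1.* (a) A vertex of $A$ that meets no colored edge of $E(A)$ is clean, since its red and blue degrees agree. A run of $2k$ clean vertices outside the caps would be a further anchor, contradicting maximality. So fewer than $2k(2\Delta+1)$ vertices lie outside the caps.

(b) Every edge of $E(A)$ between different pieces is colored. If $A$ has no caps and $s\ge1$, edge connectivity gives $2\Delta\ge2k(s+1)$. If $A$ has caps, we use two bounds on the number of edges of $E(A)$ leaving a nonempty set $S\subset A$.

- If $S$ avoids both caps, there are at least $2k$: the $k$ backward edges of its first vertex and the $k$ forward edges of its last.
- If $S$ contains one cap and avoids the other, there are at least $K$. Indeed, for each $d\le k$, the $d$ paths with steps of length $d$ run from one cap to the other, and these $K$ paths are edge-disjoint.

If the caps lie in different pieces, then $2\Delta\ge2K+2k(s-1)$, which is the first claim. If they lie in one piece, the first bound also applies to the complement of that piece, giving $2\Delta\ge2k(s+1)$.

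(c) A light block $A$ has caps by (a) and is a single piece by (b). So it lies in one block $A'$ of the other color, which is its partner.

Suppose $|A'|>|A|$. Consider the $k$ disjoint paths with steps of length $k$ between the caps of $A$. The endpoints of each path are farther apart in $A'$ than in $A$. Each path therefore contains an edge outside $E(A')$, which must be colored. This gives $\Delta\ge k$, a contradiction.

Thus $A$ and $A'$ have the same vertices, and so $\Delta(A')=\Delta(A)$. ∎

*Proof of Lemma 2.* The *shape* of a block records its length, whether it is a whole ring, and the positions of its colored edges. By Lemma 1(a), the number of shapes with $\Delta$ colored edges is at most
$$16k\Delta\binom{8k^2\Delta}\Delta=(2k)^{O(\Delta)}.$$
A red block is determined by its shape and its starting position. This proves the first bound.

Now fix the shape of a blue block. It determines which positions belong to each piece. Divide the positions into at most $4\Delta+1$ groups: each endpoint of a blue edge on its own, and each maximal run of other positions. Every group lies within one piece and is occupied by an arc of $\sigma^*$. So it is determined by one of its vertices and a direction.

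Within a piece, order the groups so that each one after the first is joined to an earlier one by an uncolored edge. This order and these edges can be chosen from the shape alone. The first group has at most $32km$ choices. Each later group has at most $4k$, because the joining edge belongs to $x^*$. The total for this shape is at most $(32km)^{s+1}(4k)^{4\Delta+1}$. Since $s\le\Delta$, the second bound follows. ∎

## 3 Order recovery for unweighted graphs

For Bernoulli weights, the converse in Theorem 1 is sharp for every fixed $k$.

**Theorem 2 (Unweighted graphs).** *Fix $k\ge1$. Let $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(q)$ with $0<q<p\le1$, and put*
$$X_n=\min\Big\{K\log\frac1{1-p},\ k\log\frac1q\Big\}.$$
*Order recovery is possible if $\liminf X_n/\log n>1$. The order is lost if $\limsup X_n/\log n<1$.*

The converse follows from Theorem 1. Indeed, $\Lambda'_n\le kD\le k\log(1/q)$. Also, when $q\le1/2$, we have $\Lambda'_n\le K\alpha_1\le K\log\frac2{1-p}$. Thus $\Lambda_n'\le X_n+O(1)$.

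For $k\le2$, sufficiency also follows from Theorem 1, using $k\le K\le2k$ and
$$\Lambda_n\ge\min\{K\alpha_1,k\alpha_2\},\qquad\alpha_s\ge\min\Big\{s\log\frac1{1-p},\ \log\frac1q\Big\}-(s+1)\log2.$$

### 3.1 Proof of sufficiency for $k\ge3$

We list properties that the true ring has with high probability, and show that any two rings with these properties are close.

Choose $\delta>0$ such that $1-p\le n^{-a}$ and $q\le n^{-b}$, where $a=(1+\delta)/K$ and $b=(1+\delta)/k$. Since $k\ge3$, we have $b\ge2a$. Define the constants
$$\Delta_0=\lceil k(k+bK+1)/\delta\rceil,\qquad\ell=4k(\Delta_0+1).$$

A sequence $A$ of distinct vertices is *short* if $|A|\le\ell$. Its *defect* is the number of $e\in E(A)$ with $w_e=0$. Relative to a ring $\sigma$, let $\Delta=|E(A)\setminus x(\sigma)|$, and let $s+1$ be the number of components of the graph on $A$ with edge set $E(A)\cap x(\sigma)$. For a block of another ring, these agree with the earlier definitions.

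Call $\sigma$ *plausible* if the following hold.

1. At most $n^{1-a/2}$ edges of $x(\sigma)$ have weight zero, and every short arc of $\sigma$ has defect less than $K$.
2. No short sequence has defect less than $K$ and $\Delta\ge\Delta_0$.
3. For $j<K$, no short sequence with defect $j$, $s\ge1$ and $\Delta\ge ks+\binom k2$ has its two end vertices in two disjoint short arcs of $\sigma$, each of defect at least $j$.
4. At most $n^{1-b/2}$ short sequences have defect zero and $\Delta\ge ks+1$.

The estimator outputs any plausible ring, or an arbitrary ring if there is none.

**The true ring is plausible with probability $1-o(1)$.** Property 1 fails with probability $O(n^{-a/2}+n^{1-aK})$.

For the other properties, note that $O(n^{s+1})$ short sequences have $s+1$ components. Each has defect at most $j$ with probability $O(n^{-b(\Delta-j)})$, by considering only its pairs outside $x^*$.

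For property 2, at least $s+1-k$ components start after position $k$. The first vertex of each has $k$ backward edges outside $x^*$, so $s+1\le k+\Delta/k$. For each of the boundedly many pairs $(s,\Delta)$, the expected number of violations is $O(n^{k+bK-\delta\Delta/k})=O(1/n)$.

For property 3, the two arcs have $O(1)$ choices once the sequence is fixed. Their defects depend on disjoint sets of edges of $x^*$. Since $\Delta\ge k(s-1)+K$, the expected number of violations has exponent at most
$$s+1-2aj-b(\Delta-j)\le2-2aj-b(K-j)\le2-2aK<0.$$

For property 4, the expected count has exponent at most $s+1-b(ks+1)\le1-b$, and Markov's inequality applies.

**Any two plausible rings are close.** Decompose them into blocks. Suppose some block has at least $\ell$ vertices. By Lemma 1(a), its first $\ell$ vertices form a sequence with more than $\Delta_0$ colored edges. By property 1, this sequence has defect less than $K$. That contradicts property 2 for the other ring. So anchors exist and all blocks are short.

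Suppose some block is unpaired. Among the unpaired blocks of both colors, choose $A$ with the smallest defect $j$. Then $j<K$. The caps of $A$ lie in two different blocks of the other color. Both are unpaired, so both have defect at least $j$. The caps also lie in different pieces, so $\Delta(A)\ge ks(A)+\binom k2$ by Lemma 1(b). This contradicts property 3 for the other ring. Hence every block is paired.

Finally, by (4), each heavy blue block either contains an edge of weight zero or is counted in property 4 for the red ring. These blocks therefore cover at most $\ell(n^{1-a/2}+n^{1-b/2})=o(n)$ vertices. Lemma 3 completes the proof of Theorem 2. ∎

## 4 Discussion on general weights for larger $k$

For fixed $k\ge4$, Theorem 1 leaves open the regime $\Lambda_n<\log n<\Lambda_n'$. The gap comes from the two cases of Lemma 1(b). Breaking the ring removes $K$ edges, while isolating one vertex removes $2k$, and isolation is cheaper exactly when $k\ge4$. Isolated vertices can then be plentiful although the ring is unbroken, and our analysis of the MLE treats their rearrangement as a failure.

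Theorem 2 shows that $\Lambda_n$ is not the threshold in general. Its estimator also settles the Poisson case with means $\nu=o(\mu)$, for every fixed $k$. Suppose $\liminf K\mu/\log n>1$, and keep the pairs of weight at least $\eta\mu$, for a small constant $\eta>0$. This gives an unweighted graph with
$$1-p\le e^{-(1-\eta+\eta\log\eta)\mu},\qquad q\le\Big(\frac{e\nu}{\eta\mu}\Big)^{\eta\mu}=n^{-\omega(1)},$$
so order recovery is possible. Since $\Lambda'_n\le K\alpha_1\le K\mu$, the sharp threshold is $K\mu=\log n$.

We have not determined the threshold for general weights when $k\ge4$. It may differ from $\Lambda_n'$ as well, because a false join could use loose vertices from elsewhere on the ring, which our lower bound does not exploit. Poisson weights with a fixed ratio $\mu/\nu$ are a natural test case.
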